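# STRONG WELL-POSEDNESS OF MULTI-VALUED VARIATIONAL INEQUALITIES AT THE CRITICAL MONOTONICITY CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unique solvability of a multi-valued variational-like inequality is known to imply strong well-posedness when the monotonicity constants $c$ and $\alpha$ of its two terms satisfy $c+\alpha>0$. We extend this result to the critical case $c=-\alpha\neq0$ in Asplund spaces without asymptotically orthonormal sequences. In that case we assume a hemicontinuous operator, a locally Lipschitz potential and a continuous, skew, affine kernel that is bijective in each argument. The admissible spaces include $L^p$, $W^{1,p}$ and $W_0^{1,p}$ on bounded Lipschitz domains, $1<p<2$. For the kernel $x-y$ in a 2-uniformly convex space with smoothness of power type, we show that the geometric condition is also necessary, and we determine all pairs $(c,\alpha)$ for which the implication holds.

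2020 *Mathematics Subject Classification:* 49K40; 49J52; 47H05; 46B20

*Keywords:* well-posedness, variational-like inequality, limiting subdifferential, relaxed monotonicity, duality mapping

## 1. Introduction

Well-posedness in the sense of Tykhonov [15] requires that a problem have exactly one solution and that approximate solutions converge to it. Goeleven and Mentagui [7] brought this notion to hemivariational inequalities, and Xiao, Huang and Wong [16] gave metric characterizations of it. Xiao, Yang and Huang [17] then found hypotheses under which unique solvability is enough for well-posedness. Oveisiha [11, Theorem 2] obtained such a result for variational-like inequalities governed by an operator $A$ and a limiting subdifferential $\partial_MJ$. There $A$ and $\partial_MJ$ are relaxed invariant monotone with constants $c$ and $\alpha$, and $c+\alpha>0$. Later, Sofonea and Xiao [14] proved the equivalence for constrained variational-hemivariational inequalities, again under a strict smallness condition, and Sofonea and Tarzia [13] described the sequences that converge to the solution of an elliptic hemivariational inequality.

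We study what happens when the strict inequality is dropped. If $c=-\alpha\ne0$, adding the two monotonicity inequalities gives no estimate for the error. Nevertheless, for regular data and without any compactness assumption on $A$ or $J$, we show that the equivalence can fail in an Asplund space only if the space contains an asymptotically orthonormal sequence (Theorem 1). Lebesgue and first order Sobolev spaces on bounded Lipschitz domains contain no such sequence when $1<p<2$ (Proposition 1). For the kernel $x-y$ in 2-uniformly convex spaces with smoothness of power type, we prove the converse and find the exact range of constants (Theorem 2). Definitions and background are collected in Section 2, and the results are proved in Section 3.

## 2. Notations and preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$. The duality mapping is
$$j(x)=\{\phi\in X^*:\ \|\phi\|=\|x\|,\ \langle\phi,x\rangle=\|x\|^2\},$$
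and we write $jx$ when it is single-valued. The relative interior of a finite-dimensional convex set $Z$ is $\operatorname{ri}Z$.

**Definition 1** ([10])**.** A functional $\xi$ is an $\epsilon$-subgradient of $J:X\to\mathbb R$ at $x$ if
$$\liminf_{y\to x}\frac{J(y)-J(x)-\langle\xi,y-x\rangle}{\|y-x\|}\ge-\epsilon.$$
The limiting subdifferential $\partial_MJ(x)$ consists of the weak* limits of sequences of $\epsilon_k$-subgradients at points $x_k$, where $\epsilon_k\downarrow0$, $x_k\to x$ and $J(x_k)\to J(x)$.

*Remark 1.* For convex functions and $C^1$ functions, $\partial_MJ$ is the usual subdifferential and the derivative, respectively. If $X$ is Asplund and $J$ is locally Lipschitz, then $\partial_MJ$ is nonempty-valued and locally bounded [10, Corollaries 2.25 and 1.81]. Moreover, if $x_k\to x$, $\xi_k\in\partial_MJ(x_k)$ and $w\in X$, then some $\xi\in\partial_MJ(x)$ satisfies
$$\langle\xi,w\rangle=\limsup_k\langle\xi_k,w\rangle .$$
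Indeed, [10, Theorem 2.34] provides $0$-subgradients $\zeta_k$ at points tending to $x$ with $\langle\zeta_k-\xi_k,w\rangle\to0$, and bounded sequences in $X^*$ have weak* convergent subsequences.

A kernel $\eta:X\times X\to X$ is called skew if $\eta(x,y)=-\eta(y,x)$. For such kernels, the monotonicity notion of [11] reads as follows.

**Definition 2.** A mapping $F:X\to2^{X^*}$ is relaxed invariant monotone with constant $\alpha\in\mathbb R$ if
$$\langle u-v,\eta(x,y)\rangle\ge2\alpha\|\eta(x,y)\|^2\quad\text{for all }x,y\in X,\ u\in F(x),\ v\in F(y).$$
An operator $A:X\to X^*$ is hemicontinuous if $t\mapsto\langle A(x+th),\eta(x+h,x)\rangle$ is continuous at $0_+$ for all $x,h\in X$.

For $\eta(x,y)=x-y$ this is ordinary hemicontinuity.

**Condition H.** The kernel $\eta$ is skew, and for every $x$ the mapping $\eta(x,\cdot)$ is a continuous affine bijection of $X$.

*Remark 2.* Apart from bijectivity, these are the assumptions on $\eta$ in [11, Theorem 2]. By the uniform boundedness principle, they give
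$$\eta(x,y)=L_0(x-y)+B(x,y), \tag{2.1}$$
with $L_0$ bounded and linear, and $B$ bounded, bilinear and skew. Put $L_yh=L_0h+B(h,y)$. Then
$$\eta(x,y)=L_y(x-y)=L_x(x-y),\qquad \eta(y+h,y-h)=2L_yh .$$
Under Condition H each $L_y$ is an isomorphism.

Given $f\in X^*$, we consider the problem of [11].

$MVLI(A,f,J)$: find $\bar x\in X$ such that to each $x\in X$ there corresponds $\xi\in\partial_MJ(\bar x)$ with
$$\langle A\bar x-f+\xi,\eta(x,\bar x)\rangle\ge0 .$$

**Definition 3** ([11])**.** A sequence $\{x_n\}$ is approximating if there are $\epsilon_n\downarrow0$ such that, for all $n$ and $x\in X$, some $x_n^*\in\partial_MJ(x_n)$ satisfies
$$\langle Ax_n-f+x_n^*,\eta(x,x_n)\rangle\ge-\epsilon_n\|\eta(x,x_n)\| .$$
The problem is strongly well-posed if it has exactly one solution $\bar x$ and $\|\eta(\bar x,x_n)\|\to0$ for every approximating sequence.

The next notion is a complemented form of an isometric $\ell_2$ spreading model in the sense of Brunel and Sucheston [6].

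**Definition 4.** A sequence $\{u_n\}\subset X$ is *asymptotically orthonormal* if for all $k\in\mathbb N$ and $\epsilon>0$ there is $N$ with the following property. Whenever $N\le n_1<\dots<n_k$, there are $\phi_1,\dots,\phi_k\in X^*$ such that, for all $i$ and all $a\in\mathbb R^k$,
$$\langle\phi_i,u_{n_i}\rangle\ge1-\epsilon,\quad \Big\|\sum a_iu_{n_i}\Big\|\le(1+\epsilon)\|a\|_2,\quad \Big\|\sum a_i\phi_i\Big\|\le(1+\epsilon)\|a\|_2. \tag{2.2}$$

*Remark 3.* The property passes to subsequences. It implies $\|u_n\|\to1$, so we may normalize. The matrix $(\langle\phi_i,u_{n_l}\rangle)$ has norm at most $(1+\epsilon)^2$ and diagonal entries at least $1-\epsilon$, so it tends to the identity as $\epsilon\to0$. If $X$ is uniformly smooth, uniform convexity of $X^*$ therefore gives, for each $k$,
$$\Big\|\sum a_iu_{n_i}\Big\|\to\|a\|_2,\qquad \Big\|j\Big(\sum a_iu_{n_i}\Big)-\sum a_i\,ju_{n_i}\Big\|\to0 \tag{2.3}$$
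as $n_1\to\infty$, uniformly for $\|a\|_2\le1$. Taking $a_i=1/k$ shows that $\{u_n\}$ is weakly null, and so is $\{ju_n\}$ in the uniformly smooth case.

**Definition 5.** The space $X$ is 2-uniformly convex with constant $\mu>0$ if
$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\mu\|y\|^2\quad\text{for all }x,y.$$
It is $s$-uniformly smooth, $1<s\le2$, if its modulus of smoothness is $O(t^s)$.

*Remark 4* ([4, 18]). For $1<p\le2$, subspaces of $L^p$ are $p$-uniformly smooth and 2-uniformly convex with $\mu=p-1$. If $X$ is 2-uniformly convex, then $X^*$ is 2-uniformly smooth, and $t\mapsto\|x+th\|^2-\mu t^2\|h\|^2$ is convex. If $X$ is $s$-uniformly smooth, then for some $K$
$$\|x+y\|^s\le\|x\|^s+s\|x\|^{s-2}\langle jx,y\rangle+K\|y\|^s ,$$
and consequently, with another $K$,
$$0\le\|x+y\|^2-\|x\|^2-2\langle jx,y\rangle\le K\|y\|^s(\|x\|+\|y\|)^{2-s}. \tag{2.4}$$

In such a space, every normalized weakly null sequence has a subsequence with $\|\sum a_nu_n\|\le C\|a\|_s$. To see this, choose it so that $|\langle jx,u_n\rangle|\le2^{-n}\|x\|$ on the span of $u_1,\dots,u_{n-1}$, and iterate the resulting inequality
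$$\|x+a_nu_n\|^s\le(1+s2^{-n})\|x\|^s+(K+s)|a_n|^s.$$

## 3. Main results

For a mapping $S$ into a dual space, write $D_S(x,y)=\langle Sx-Sy,x-y\rangle$. We first show that the norm is rigid along any convex set on which a critical problem degenerates. The first step of the proof is an isometric relative of the fact that two-sided quadratic bounds force a Hilbert structure; see Borchard and Wachsmuth [5]. The second step is modelled on the mechanism behind Alexandrov's strict convexity theorem for the planar Monge–Ampère equation; see [9].

**Lemma 1.** *Let $\eta$ have the form (2.1) on a Banach space $Y$, with $L_0$ bijective. Let $U$ be an open ball about $0$, let $\kappa\ne0$, and let $S,T:U\to Y^*$, with $T$ bounded, satisfy*
$$0\le D_S(x,y)-\kappa\|\eta(x,y)\|^2\le D_T(x,y),\qquad x,y\in U. \tag{3.1}$$
*Let $Z\subset U$ be a convex set that contains $0$, spans a finite-dimensional space $E$, and satisfies*
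$$\langle Ty,z-y\rangle\le0,\qquad y\in U,\ z\in Z. \tag{3.2}$$
*Then $|g|:=\|L_0g\|$ is a Euclidean norm on $E$, and there is a linear mapping $\Phi:E\to Y^*$ such that*
$$j(L_yg)=\{\Phi g\}\subset j(L_0g),\qquad g\in E,\ y\in\operatorname{ri}Z .$$

*Proof.* Consider a parallelogram in $U$, possibly degenerate, with vertices $y\pm g\pm h$. Collecting the terms at each vertex shows that the sum of $D_S$ over the two diagonals equals its sum over the four sides. The same holds for $D_T$; call this common sum $\Sigma(y;g,h)$. For $\|\eta\|^2$, the diagonal sum minus the side sum is $4\Delta(y;g,h)$, where
$$\Delta(y;g,h)=\sum_\pm\|L_y(g\pm h)\|^2-\sum_\pm\|L_{y\pm h}g\|^2-\sum_\pm\|L_{y\pm g}h\|^2 .$$
By (3.1), the diagonal sum and the side sum of $D_S-\kappa\|\eta\|^2$ both lie in $[0,\Sigma]$. Hence
$$4|\kappa|\,|\Delta(y;g,h)|\le\Sigma(y;g,h). \tag{3.3}$$

*Step 1.* By (3.2), $Ty$ vanishes on $E$ for $y\in\operatorname{ri}Z$. So $\Delta=0$ for parallelograms in $\operatorname{ri}Z$. Letting $t\to0$ in $t^{-2}\Delta(y;tg,th)=0$ shows that $\|L_y\cdot\|$ obeys the parallelogram law on $E$. Thus, for small $g,h\in E$,
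$$\sum_\pm\|L_{y\pm h}g\|^2+\sum_\pm\|L_{y\pm g}h\|^2=2\|L_yg\|^2+2\|L_yh\|^2 .$$
Since $L_y$ is affine in $y$, the triangle inequality and strict convexity of $t^2$ force $\|L_{y\pm h}g\|=\|L_yg\|$. By homogeneity and continuity, $\|L_zg\|=|g|$ for all $z\in Z$ and $g\in E$. In particular, $|\cdot|$ is Euclidean.

Let $y\in\operatorname{ri}Z$ and $\phi\in j(L_yg)$. The affine function $z\mapsto\langle\phi,L_zg\rangle$ attains its maximum $|g|^2$ over $Z$ at $y$, so it is constant on $Z$. Therefore $N_g:=j(L_yg)$ does not depend on $y\in\operatorname{ri}Z$, and $N_g\subset j(L_0g)$. Put $m(g;w)=\max_{\phi\in N_g}\langle\phi,w\rangle$.

*Step 2.* Fix $g,h\in E$ and $v\in Y$. We claim that the continuous function
$$b(y)=m(g+h;L_yv)+m(g-h;L_yv)-2m(g;L_yv)$$
vanishes on $\operatorname{ri}Z$. Suppose that $b(y_0)\ne0$. Multiplying $g,h$ by a positive number multiplies $b$ by that number. So we may assume that the points $y_0+\sigma_1g+\sigma_2h$ with $|\sigma_i|\le2$ lie in $\operatorname{ri}Z$, and that $|b|\ge b_0>0$ at these points.

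Let $P$ be the part where $|\sigma_i|\le1$, and let $M=\|v\|\sup_U\|T\|$. For $x\in P$ and small $\tau>0$, inequality (3.2) with $y=x+\tau v$ and $z=x\pm g$, $x\pm h$ gives
$$|\langle T(x+\tau v),g\rangle|\le M\tau,\qquad|\langle T(x+\tau v),h\rangle|\le M\tau. \tag{3.4}$$

Divide $P$ into $n^2$ cells with vertices $y\pm g/n\pm h/n$. For the cell with centre $y$ and small $t>0$, put
$$\Delta_y(t)=\Delta(y+2tv;\,g/n+tv,\,h/n),\qquad\Sigma_y(t)=\Sigma(y+2tv;\,g/n+tv,\,h/n).$$
The translates of the cell by $tv$ and $3tv$ are opposite faces of a box. Two sides of the parallelogram defining $\Sigma_y(t)$ are edges of this box parallel to $h$. The other two are diagonals of the two faces parallel to $g$ and $v$. Since $D_T\ge0$, its value on a diagonal of a face is at most its sum over the sides of that face. Hence $\Sigma_y(t)$ is at most the sum of $D_T$ over the twelve edges of the box.

An edge parallel to $v$ contributes
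$$2t\langle T(x+3tv)-T(x+tv),v\rangle=o(t),$$
because $\tau\mapsto\langle T(x+\tau v),v\rangle$ is bounded and nondecreasing. The other edges form $2(n+1)$ grid lines at each of the heights $\tau=t$ and $\tau=3t$. Along one such line the sum of $D_T$ telescopes, and by (3.4) it is at most $4M\tau/n$. Each of these edges belongs to at most two boxes. Thus, for fixed $n$,
$$\limsup_{t\downarrow0}\frac1t\sum_y\Sigma_y(t)\le128M. \tag{3.5}$$

On the other hand, $\Delta_y(0)=0$. Each of the six terms of $\Delta_y(t)$ has the form $\|w(t)\|^2$ with $w$ a polynomial, and its right derivative at $0$ is $2\max_{\phi\in j(w(0))}\langle\phi,w'(0)\rangle$. In the first four terms, $j(w(0))$ is $n^{-1}$ times $N_{g+h}$, $N_{g-h}$, $N_g$, $N_g$, respectively, and $w'(0)=L_yv+O(1/n)$. In the last two terms, both $w(0)$ and $w'(0)$ are $O(1/n)$. Hence
$$\lim_{t\downarrow0}\frac{\Delta_y(t)}t=\frac2n\,b(y)+O(n^{-2}),$$
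with an error bound independent of the cell. Now (3.3) and (3.5) give $4|\kappa|(2nb_0-O(1))\le128M$, which is false for large $n$. The claim follows.

By continuity $b(0)=0$. As $L_0$ is onto,
$$m(g+h;w)+m(g-h;w)=2m(g;w)\quad\text{for all }w\in Y.$$
For $g=0$ this says that the maximum and minimum of $\langle\cdot,w\rangle$ on $N_h$ agree. So $N_h$ is a singleton $\{\Phi h\}$. The mapping $\Phi$ is homogeneous and satisfies $\Phi(g+h)+\Phi(g-h)=2\Phi g$, so it is linear. □

Case (i) of the next theorem contains [11, Theorem 2]. Its proof is the final computation given there, without the preceding selection argument. The new assertion is case (ii).

**Theorem 1.** *Let $\eta$ be skew, and let $A$ and $\partial_MJ$ be relaxed invariant monotone with constants $c$ and $\alpha$. Assume one of the following:*

(i) *$c+\alpha>0$;*

(ii) *$c=-\alpha\ne0$, $X$ is an Asplund space with no asymptotically orthonormal sequence, $\eta$ satisfies Condition H, $A$ is hemicontinuous and $J$ is locally Lipschitz.*

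*Then unique solvability of $MVLI(A,f,J)$ is equivalent to its strong well-posedness. In case (ii), more generally, if the solution set is nonempty and bounded, then every approximating sequence has a subsequence converging in norm to a solution.*

*Proof.* Well-posedness includes unique solvability. For the converse, let $\bar x$ be a solution and $\{x_n\}$ an approximating sequence.

In case (i), test the inequality for $x_n$ at $\bar x$, test the inequality for $\bar x$ at $x_n$, and add. This gives $2(c+\alpha)\|\eta(\bar x,x_n)\|\le\epsilon_n$.

In case (ii), it suffices to prove the last assertion, since it applies to every subsequence. After a translation, $\bar x=0$. Choose $\xi(y)\in\partial_MJ(y)$ for each $y$, and put
$$Sy=L_y^*(Ay-f),\qquad Ty=L_y^*(Ay-f+\xi(y)).$$
By Remark 2,
$$D_S(x,y)=\langle Ax-Ay,\eta(x,y)\rangle,\qquad (D_T-D_S)(x,y)=\langle\xi(x)-\xi(y),\eta(x,y)\rangle .$$
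So (3.1) holds on $X$ with $\kappa=2c$. In particular, $T$ is monotone and everywhere defined, hence locally bounded [12]. By Remark 1, there is $r>0$ such that both $S$ and $T$ are bounded on the ball of radius $2r$ about $0$.

Testing the inequalities for $x_n$ and for $0$ at $y$, and using monotonicity, we get
$$\langle Ty,x_n-y\rangle\le\epsilon_n\|L_y(x_n-y)\|,\qquad\langle Ty,-y\rangle\le0. \tag{3.6}$$
Let $\lambda_n\in[0,1]$ be any numbers for which $z_n=\lambda_nx_n$ is bounded. A convex combination of the inequalities (3.6) gives
$$\langle Ty,z_n-y\rangle\le\epsilon_n\|L_y\|(\|z_n\|+\|y\|),\qquad y\in X. \tag{3.7}$$

*Every norm cluster point $z$ of $\{z_n\}$ is a solution.* By (3.7), $\langle Ty,z-y\rangle\le0$ for all $y$. For $y=z+th$ with $t>0$, this reads
$$\langle A(z+th)-f+\xi(z+th),\eta(z+h,z)\rangle\ge0.$$
Let $t\downarrow0$, and use hemicontinuity and Remark 1.

*The sequence $\{z_n\}$ has a norm cluster point.* Suppose not. Multiplying all $\lambda_n$ by a small constant, we may assume $\|z_n\|\le r$. Since $L_0$ is an isomorphism, $\{L_0z_n\}$ has a separated subsequence. By Ramsey's theorem, we may then assume that $\|L_0(z_n-z_m)\|\to d>0$ as $m>n\to\infty$. We show that
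$$u_n=L_0h_n,\qquad h_n=(z_{2n}-z_{2n-1})/d,$$
is asymptotically orthonormal, contrary to the hypothesis.

If it is not, there are $k$, $\epsilon$ and tuples $n_1^l<\dots<n_k^l$ with $n_1^l\to\infty$ for which no functionals satisfy (2.2). Let $Y$ be the ultrapower of $X$ along a free ultrafilter $\mathcal U$ on the indices $l$ (see [8]). The mappings $L_0$ and $B$ extend coordinatewise, and $L_0$ remains bijective.

Let $U$ be the open ball of radius $2r$ about $0$ in $Y$. For each $y\in U$, fix a representative $(y^l)$ with $\|y^l\|<2r$. Define $Ty\in Y^*$ by $\langle Ty,w\rangle=\lim_{\mathcal U}\langle Ty^l,w^l\rangle$, and define $Sy$ in the same way. Then (3.1) holds on $U$.

Let $Z$ be the convex hull of $0$ and the $2k$ points represented by $(z_{2n_i^l})_l$ and $(z_{2n_i^l-1})_l$. By (3.6) and (3.7), condition (3.2) holds, so Lemma 1 applies. These $2k$ points have mutual distance $d$ in the Euclidean norm $|\cdot|$. By polarization, the vectors $g_i=(h_{n_i^l})_l$ are orthonormal.

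Fix $y\in\operatorname{ri}Z$ and choose $\phi_i^l\in j(L_{y^l}h_{n_i^l})$. The functional represented by $(\phi_i^l)_l$ belongs to $j(L_yg_i)$, so it equals $\Phi g_i$. Since $\Phi$ is linear and $\Phi g\in j(L_0g)$, we obtain
$$\lim_{\mathcal U}\langle\phi_i^l,u_{n_i^l}\rangle=1,\qquad \lim_{\mathcal U}\Big\|\sum a_iu_{n_i^l}\Big\|=\lim_{\mathcal U}\Big\|\sum a_i\phi_i^l\Big\|=\|a\|_2 .$$
By equicontinuity, the limits are uniform on the unit sphere of $\mathbb R^k$. So (2.2) holds for some $l$, a contradiction. Thus $\{z_n\}$ has a cluster point.

If $\{x_n\}$ were unbounded, then $z_n=Rx_n/\|x_n\|$, along a subsequence, would yield a solution of norm $R$ for every $R>0$. Hence $\{x_n\}$ is bounded, and the choice $\lambda_n=1$ finishes the proof. □

*Remark 5.* The Asplund property was used only through Remark 1. Clarke's subdifferential of a locally Lipschitz function has the properties listed there in every Banach space. So, with that subdifferential, case (ii) holds without the Asplund assumption.

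We now verify the geometric condition in classical spaces. The functionals in Definition 4 are essential here, since independent Gaussian variables span an isometric copy of $\ell_2$ in $L^p(0,1)$. For $L^p$, the result is an asymptotic relative of Ando's description of contractive projections [2].

**Proposition 1.** *Let $1<p<2$ and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. None of the following spaces contains an asymptotically orthonormal sequence:*

(a) *$\ell_p$ with any equivalent norm;*

(b) *$L^p(\Omega)$;*

(c) *$W^{1,p}(\Omega)$ with the norm $(\|u\|_p^p+\|\nabla u\|_p^p)^{1/p}$, and $W_0^{1,p}(\Omega)$ with the norm $\|\nabla u\|_p$, where $|\nabla u|$ is the Euclidean length.*

*Proof.* Suppose that $\{u_n\}$ is such a sequence, normalized. It is weakly null. In case (a), a subsequence is equivalent to the unit vector basis of $\ell_p$ [1, Chapter 2]. Then (2.2) gives $k^{1/p}\le Ck^{1/2}$ for all $k$, which is false.

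Put $F_n=u_n$ in case (b) and $F_n=\nabla u_n$ in case (c). In case (c), $u_n\to0$ in $L^p$ by Rellich's theorem. So in both cases $F_n\to0$ weakly in $L^p$ and $\|F_n\|_p\to1$.

The functions $|F_n|^p$ are uniformly integrable. Otherwise, by the Kadec–Pełczyński argument [1, Section 5.2], a subsequence satisfies $\int_{E_n}|F_n|^p\ge\delta>0$ on disjoint sets $E_n$. The average of $\|\sum_{i\le k}\pm F_{n_i}\|_p^p$ over all signs is then at least $k\delta$. So (2.2) gives $k\delta\le k^{p/2}$, which is false for large $k$.

Pass to a subsequence generating a Young measure $(\nu_x)$ [3]. Thus
$$\int H(x,F_n(x))\,dx\to\iint H(x,z)\,d\nu_x(z)\,dx$$
for every Carathéodory function $H$ with $|H(x,z)|\le h(x)+C|z|^p$, $h\in L^1$. In particular, almost every $\nu_x$ has mean zero, and $M(x)=\int|z|^pd\nu_x$ has integral $1$.

Fix $t\in\mathbb R$. By (2.3), there are $\delta_n\to0$ such that, for $m>n$,
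$$\|j(u_n+tu_m)-ju_n-t\,ju_m\|+\big|\|u_n+tu_m\|-\sqrt{1+t^2}\big|\le\delta_n.$$
Apply the functional in the first term to $\chi u_m$, where $\chi\in C_c^\infty(\Omega)$ and $|\chi|\le1$, and let $m\to\infty$. Here $ju$ is $\|u\|^{2-p}$ times the derivative of $\|\cdot\|^p/p$ at $u$. Also $\chi u_m\to0$ weakly and $\limsup\|\chi u_m\|\le1$, and in case (c) the lower order terms tend to zero. We obtain $|\int\chi H_t(x,F_n)\,dx|\le C\delta_n$ for large $n$, with $C$ independent of $\chi$ and $n$, where
$$H_t(x,a)=\int|a+tz|^{p-2}(a+tz)\cdot z\,d\nu_x(z)-t(1+t^2)^{p/2-1}M(x).$$
Hence $\int|H_t(x,F_n)|\,dx\to0$. Since $|H_t(x,a)|\le C(M(x)+|a|^p)$, it follows that $\iint|H_t(x,a)|\,d\nu_x(a)\,dx=0$.

Using rational $t$ and continuity, we find $x$ such that $0<M:=M(x)<\infty$, the measure $\nu:=\nu_x$ has mean zero, and $H_t(x,a)=0$ for all $t$ and all $a\in\operatorname{supp}\nu$. Integration in $t$ gives
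$$\int|a+tz|^p\,d\nu(z)=|a|^p+M\big((1+t^2)^{p/2}-1\big),\qquad a\in\operatorname{supp}\nu. \tag{3.8}$$
This fails for $a=0$ and $t=1$, so $0\notin\operatorname{supp}\nu$.

The function $|a+tz|^p+|a-tz|^p-2|tz|^p$ lies in $[0,2|a|^p]$ and tends to $0$ as $t\to\infty$ when $z\ne0$. Dominated convergence and (3.8) give $|a|^p=M$ on $\operatorname{supp}\nu$. For $a$ in the support, we therefore have
$$\int|a+z|^2d\nu=2|a|^2,\qquad\int|a+z|^pd\nu=(2|a|^2)^{p/2}.$$
Equality in Jensen's inequality forces $|a+z|^2=2|a|^2$ on $\operatorname{supp}\nu$. The choice $z=a$ gives a contradiction. □

*Example 1.* Let $X=L^p(0,1)$ with $1<p<2$, and let $\eta(x,y)=x-y$. Let $e$ equal $1$ on $(0,\frac12)$ and $-1$ on $(\frac12,1)$. Take
$$A=j,\qquad J(x)=-\frac{p-1}2\Big(\int ex\Big)^2,\qquad f=1.$$
Then $c=-\alpha=(p-1)/2$. The solutions are the minimizers of the convex function $I(x)=\frac12\|x\|^2+J(x)-\int x$. The equation $jx+J'(x)=1$ shows that they have the form $a+be$. Near $(a,b)=(1,0)$,
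$$I(a+be)=-\frac12+\frac{(a-1)^2}2+\frac{p(p-1)(2-p)}{12a^2}\,b^4+O(b^6).$$
So $\bar x=1$ is the only solution, and the problem is strongly well-posed by Theorem 1(ii). Since $I$ does not grow quadratically in the direction $e$, no admissible constants satisfy $c+\alpha>0$.

To prove that the geometric condition is necessary, we need a convex function that is asymptotically flat along the sequence, but curved enough to absorb the difference between $\|\cdot\|^2$ and a quadratic form. The construction is in the spirit of Pogorelov's example for the Monge–Ampère equation (see [9]).

**Lemma 2.** *Let $X$ be 2-uniformly convex and $s$-uniformly smooth, and suppose that it contains an asymptotically orthonormal sequence. Then there are a bounded linear operator $Q:X\to\ell_2$, a convex $C^1$ function $G$ whose only critical point is $0$, and unit vectors $u_n$, such that $\|G'(u_n)\|\to0$ and*
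$$D_{G'}(x+h,x)\ge\omega(h):=\big|\,\|h\|^2-\|Qh\|_2^2\,\big|,\qquad x,h\in X. \tag{3.9}$$

*Proof.* Fix $r\in(1,s)$ and put $\beta=(2-s)/s\in[0,1)$. For $k\ge0$, choose integers $m_k$ with $m_k^{1/s-1/r}\le4^{-k}$. By Remarks 3 and 4, a sufficiently sparse normalized subsequence $\{u_n\}_{n\ge1}$ has the following properties:

- The operators $Va=\sum a_nu_n$ from $\ell_s$ to $X$ and $Qx=(\langle ju_n,x\rangle)_n$ from $X$ to $\ell_2$ are bounded.
- $|\langle ju_m,u_n\rangle|\le16^{-m-n}$ for $m\ne n$.
- $\|jVa-Q^*a\|\le4^{-k}\|a\|_2$ whenever $a$ has at most $m_k$ nonzero entries, all with index $n>k/2$.

The last requirement imposes only finitely many lower bounds on the position of each $u_n$ in the original sequence. Below, $C$ denotes constants independent of $k$. For $a$ as in the third property, the second gives $\|QVa-a\|_2\le C4^{-k}\|a\|_2$, and therefore
$$\|jVa-Q^*QVa\|\le C4^{-k}\|a\|_2. \tag{3.10}$$

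Put $w_k(n)=2^{-k}16^{\max\{k-n,0\}}$ and
$$\rho_k(h)^2=\inf_{a\in\ell_r}\big\{4^{\beta k}\|h-Va\|^2+\|w_ka\|_r^2\big\}.$$
Each $\rho_k$ is an equivalent norm on $X$ and is a quotient norm of $X\oplus_2\ell_r$. So it is uniformly smooth, and it is 2-uniformly convex with constant $\mu_0=\min\{\mu,r-1\}$. Directly from the definition,
$$\rho_k\le2^{\beta k}\|\cdot\|,\qquad\rho_{k+1}\le8\rho_k,\qquad\rho_k(u_n)\le2^{-k}\quad(n\ge k). \tag{3.11}$$

We claim that, for some $C_0$,
$$\omega(h)\le C_0\rho_k(h)^2\quad\text{for all }h\text{ and }k. \tag{3.12}$$
Fix $a\in\ell_r$, and let $R^2$ be the expression in braces in the definition of $\rho_k$. Then $\|a\|_r\le2^kR$. Write $a=a^0+a'+a''$, where $a^0$ is the part with $n\le k/2$ and $a'$ consists of the $m_k$ remaining entries of largest modulus. Then
$$\|a^0\|_1\le R\sum_{n\le k/2}w_k(n)^{-1}\le2^{1-k}R,\qquad\|a''\|_s\le m_k^{1/s-1/r}\|a\|_r\le2^{-k}R.$$
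So $x=Va'$ and $y=h-x$ satisfy $\|x\|\le C2^kR$ and $\|y\|\le C2^{-\beta k}R$. Now
$$\|h\|^2-\|Qh\|_2^2=\big(\|x+y\|^2-\|x\|^2-2\langle jx,y\rangle\big)+\langle jx-Q^*Qx,x+2y\rangle-\|Qy\|_2^2 .$$
Each of the three terms has modulus at most $CR^2$. For the first, use (2.4) and $\beta s=2-s$. For the second, use (3.10) and $\|a'\|_2\le2^kR$. For the third, use $\|y\|\le CR$. This proves (3.12).

Define $\theta_k$ on $[0,\infty)$ by $\theta_k(0)=0$ and
$$\theta_0'(t)=\min\{4(t-1)_+,2t\},\qquad\theta_k'(t)=\min\{4(t-1)_+,2t,66\}\quad(k\ge1).$$
Put
$$G_k(x)=4^{-k}\theta_k(2^k\rho_k(x)),\qquad G=\sum_{k\ge0}G_k.$$
By (3.11), $\|G_k'\|\le66\cdot2^{-(1-\beta)k}$ for $k\ge1$, and $G_k'(u_n)=0$ for $k\le n$. Hence $G$ is convex and $C^1$, $G\ge0=G(0)$, and $\|G'(u_n)\|\to0$.

Suppose that $2^k\rho_k(x)\le2$ for all $k$. Then there are $a^k\in\ell_r$ with $Va^k\to x$ and $\|2^kw_ka^k\|_r\le3$. The sequence $\{a^k\}$ is bounded in $\ell_r$ and tends to zero coordinatewise. So it is weakly null, and $x=0$.

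Thus for $x\ne0$ there is a least $k$ with $2^k\rho_k(x)>2$. By (3.11), either $k=0$ or $2^k\rho_k(x)\le32$. In both cases $G_k(x)>0$, and $G_k-\rho_k^2$ is constant near $x$. In particular, $0$ is the only minimizer, and hence the only critical point, of $G$.

By (3.12) and the 2-uniform convexity of $\rho_k$, the function
$$t\mapsto G(x+th)-\mu_0C_0^{-1}\omega(h)t^2$$
is convex near every $t$ with $x+th\ne0$. Being $C^1$, it is convex on $\mathbb R$. So $D_{G'}(x+h,x)\ge2\mu_0C_0^{-1}\omega(h)$, and a positive multiple of $G$ satisfies (3.9). □

**Theorem 2.** *Let $X\ne\{0\}$ be 2-uniformly convex and $s$-uniformly smooth for some $s\in(1,2]$. Let $\eta(x,y)=x-y$ and $c,\alpha\in\mathbb R$. The following assertions are equivalent.*

(i) *Every uniquely solvable $MVLI(A,f,J)$ in which $A$ is hemicontinuous, $J$ is locally Lipschitz, and $A$, $\partial_MJ$ are relaxed invariant monotone with constants $c$, $\alpha$, is strongly well-posed.*

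(ii) *One of the following holds:*

- *$c+\alpha>0$;*
- *$c=-\alpha\ne0$ and $X$ has no asymptotically orthonormal sequence;*
- *$c=\alpha=0$ and $\dim X<\infty$.*

*Proof.* (ii)$\Rightarrow$(i). The space is reflexive, hence Asplund, so Theorem 1 covers the first two cases. In its proof, the assumption $c\neq0$ served only to find a cluster point of a bounded sequence. The same proof therefore covers the third case.

(i)$\Rightarrow$(ii). In each remaining case, we construct an admissible problem with $f=0$ whose only solution is $0$ and which is not strongly well-posed.

*Case 1: $c=-\alpha\ne0$ and $X$ has an asymptotically orthonormal sequence.* With $Q$, $G$, $u_n$ from Lemma 2, put
$$Ax=2c\,Q^*Qx+2|c|\,G'(x),\qquad J(x)=-c\|Qx\|_2^2+2|c|\,G(x).$$
By (3.9), $A$ and $J'$ have constants $c$ and $-c$. Since $A+J'=4|c|G'$, the only solution is $0$, while the unit vectors $u_n$ form an approximating sequence.

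*Case 2: $c=\alpha=0$ and $\dim X=\infty$.* Take a normalized basic sequence $\{u_n\}$ with closed span $E$, and extend its coefficient functionals to a bounded sequence $\{u_n^*\}\subset X^*$. Put $A=0$ and
$$J(x)=\operatorname{dist}(x,E)+\sum_n2^{-n}|\langle u_n^*,x\rangle| .$$
This function is convex and Lipschitz, and $0$ is its only minimizer. Since $2^{-n}u_n^*\in\partial_MJ(u_n)$, the sequence $\{u_n\}$ is approximating.

*Case 3: $c+\alpha<0$.* Choose $c'$ and $\delta>0$ with $2c'-\delta\ge2c$ and $-2c'-2\delta\ge2\alpha$. Fix a unit vector $v$, and put $\ell=jv$, $Px=x-\ell(x)v$ and $G(x)=\frac12\|Px\|^2$. Then
$$D_{G'}(x+h,x)\ge\mu\|Ph\|^2,\qquad0\le\|h\|^2-\ell(h)^2\le2\|h\|\|Ph\|.$$
So, for large $K$,
$$2|c'|\big(\|h\|^2-\ell(h)^2\big)\le\delta\|h\|^2+KD_{G'}(x+h,x).$$
As $(\log(1+t^2))''\ge-1$, the data
$$Ax=2c'\ell(x)\ell+KG'(x),\qquad J(x)=-c'\ell(x)^2+\delta\log(1+\ell(x)^2)+KG(x)$$
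have constants $c$ and $\alpha$. Moreover,
$$Ax+J'(x)=\frac{2\delta\,\ell(x)}{1+\ell(x)^2}\,\ell+2KG'(x).$$
If this vanishes, evaluation at $v$ gives $\ell(x)=0$, and evaluation at $x$ then gives $Px=0$. So $0$ is the only solution, while $x_n=nv$ is approximating. □

**Corollary 1.** *In the spaces of Proposition 1(b), (c), and in $\ell_p$ with its usual norm, $1<p<2$, assertion (i) of Theorem 2 holds exactly when $c+\alpha\ge0$ and $(c,\alpha)\ne(0,0)$. In an infinite-dimensional Hilbert space it holds exactly when $c+\alpha>0$.*

*Proof.* The spaces in the first group embed isometrically in $L^p$-spaces, so Remark 4, Proposition 1 and Theorem 2 apply. In a Hilbert space, every orthonormal sequence is asymptotically orthonormal. □
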